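# Q-Learning Is Minimax Optimal on Large State Spaces, and Speedy Q-Learning Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the sample complexity of Q-learning (QL) in discounted Markov decision processes with $n$ state-action pairs, $A$ actions per state and effective horizon $\beta=1/(1-\gamma)$. To estimate the optimal action-values within $\epsilon$ with probability $1-\delta$, QL with a rescaled linear step size needs

$$\Theta\Big(\frac{\beta^4\log A+\beta^3\log(n/\delta)}{\epsilon^2}\Big)$$

samples per pair. The known $\beta^4$ penalty is thus an additive cost that grows with neither the state space nor the confidence level. When $n/\delta\ge A^{\beta}$, unmodified QL attains the minimax lower bound. Speedy Q-learning (SQL), which was designed to accelerate QL, needs $\Theta(\beta^4\log(n/\delta)/\epsilon^2)$ samples per pair once $n/\delta$ exceeds a polynomial in $\beta^2/\epsilon$. It is therefore slower than QL by a factor of up to $\beta$. The same technique extracts an $\epsilon$-optimal policy from QL without losing a factor of the horizon. It also bounds the error of asynchronous QL under arbitrary history-dependent behavior.

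## 1. Introduction

The optimal action-value function $Q^*$ of a known Markov decision process (MDP) can be computed by iterating the Bellman operator. Reinforcement learning asks for $Q^*$ when only sampled transitions are available. Model-based methods solve an estimated MDP, while model-free methods update a table of values and discard each sample after use. The standard model-free method is Q-learning (Watkins, 1989).

Azar, Munos, Ghavamzadeh and Kappen (2011) proposed speedy Q-learning as a remedy for the slow convergence of QL. They proved that SQL needs $O(\beta^4\log(n/\delta)/\epsilon^2)$ samples per pair, fewer than any bound then known for QL. The minimax rate was later found to be $\beta^3\log(n/\delta)/\epsilon^2$ (Azar et al., 2013). Li et al. (2024) showed that well-tuned QL matches the SQL bound up to logarithms, and that its horizon exponent is four. These results suggest that QL and SQL are about equally fast, and that both miss the minimax rate by a factor of $\beta$.

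We show that both impressions are wrong for large problems. In QL the factors $\beta^4$ and $\log(n/\delta)$ belong to different terms. In SQL they multiply. For a fixed discount factor and a fixed number of actions, QL therefore becomes minimax optimal as the state space or the confidence level grows, and SQL does not.

The upper bound rests on one inequality. For a constant step size $\alpha$, once the initial condition has been forgotten, the normalized QL iterate $q_k=Q_k/\beta$ satisfies

$$\mathbb E\,e^{\lambda q_k(z)}\;\le\;A^{\gamma\beta}\,\big(1-q^*(z)+q^*(z)e^{\lambda\alpha}\big)^{1/\alpha}\qquad(\lambda>0)$$

at each pair $z$, where $q^*=Q^*/\beta$. Apart from the first factor, the right side is the moment generating function of an average of $1/\alpha$ coin flips with mean $q^*(z)$. Each maximization over actions costs a factor $A$, and discounting sums these costs to $A^{\gamma+\gamma^2+\cdots}$. The number of states enters only through one union bound at the end.

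SQL behaves differently because its extrapolation step creates fluctuations of order $\beta$ even between states whose true values nearly agree. They can conceal a small advantage that the optimal policy collects at every step.

Several ingredients are classical. The comparison with coin flips is from Hoeffding (1963), and exponential certainty equivalents in MDPs are from Howard and Matheson (1972). Together they replace the total-variance argument of Azar et al. (2013). Chen et al. (2025) applied exponential potentials to contractive stochastic approximation, working with a smoothed norm of the error. Rescaled linear step sizes appear in Jin et al. (2018) and Wainwright (2019a). Playing past greedy policies in reverse order follows Scherrer and Lesner (2012) and Bai et al. (2020).

Section 2 fixes notation. Section 3 states the results and compares them with earlier work. Section 4 describes the hard instances, Section 5 gives the proofs, and Section 6 concludes.

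## 2. Preliminaries

An MDP has states $\mathcal X$, state-action pairs $\mathcal Z$, transition kernel $P$, reward function $r$ and discount factor $\gamma\in(0,1)$. We write $h=1-\gamma$ and $\beta=1/h$. The supremum norm is $\|\cdot\|$, and logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change between statements.

Let $\mathcal MQ(x)=\max_aQ(x,a)$ and $Pv(z)=\sum_yP(y|z)v(y)$. Then $Q^*=r+\gamma PV^*$ and $V^*=\mathcal MQ^*$.

**Assumption A1 (Regularity)** *There are $n<\infty$ pairs and at most $A$ actions at each state. Rewards lie in $[0,1]$, and the initial table $Q_0$ has entries in $[0,\beta]$.*

A synchronous algorithm receives one next state $y_k(z)$ for every pair $z$ in each round $k=0,1,\dots$. Let $\mathcal F_k$ be the history before round $k$.

**Assumption A2 (Sampling)** *Given $\mathcal F_k$, each $y_k(z)$ has law $P(\cdot|z)$.*

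A2 allows any dependence between the samples of one round. Our lower bounds hold even when all samples are independent.

An asynchronous algorithm sees one pair $z_t$ at each step, followed by a fresh draw $y_t\sim P(\cdot|z_t)$. The pair may depend on the past in any way. A *cover* is a time interval in which every pair occurs. We write $C_T$ for the largest number of disjoint covers within the first $T$ steps.

**Assumption A3 (Expected cover time)** *After any history, the expected number of further steps needed to visit every pair is at most $L$.*

**Definition 1 (Sample complexity)** *The sample complexity of a synchronous algorithm is the least $k_0$ with the following property. With independent samples, $\mathbb P(\|Q_k-Q^*\|>\epsilon)\le\delta$ for every $k\ge k_0$, every MDP with at most $n$ pairs and $A$ actions per state, and every $Q_0$ allowed by A1.*

## 3. Q-Learning and Speedy Q-Learning

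### 3.1 Synchronous and Asynchronous Algorithms

Let $\mathcal T_kQ(z)=r(z)+\gamma\mathcal MQ(y_k(z))$. Synchronous QL with step sizes $1\ge\alpha_0\ge\alpha_1\ge\dots>0$ is

$$Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\mathcal T_kQ_k.\tag{1}$$

Our main schedule is

$$\alpha_k=\frac{2\beta}{2\beta+k},\tag{2}$$

which does not depend on $n$, $A$, $\epsilon$ or $\delta$. Synchronous SQL sets $Q_{-1}=Q_0$ and

$$Q_{k+1}=\frac{k}{k+1}Q_k+\frac1{k+1}\big(k\,\mathcal T_kQ_k-(k-1)\mathcal T_kQ_{k-1}\big).\tag{3}$$

Asynchronous QL applies (1) only at the visited pair $z_t$, with a constant step size $\alpha\in(0,1]$.

We also attach a policy to $k$ rounds of synchronous QL. Let $\pi_j$ be greedy for $Q_j$. *Mark* each index $j<k$ independently with probability $\alpha_j$, and list the marked indices as $J_1>J_2>\cdots$. With $J_0=k$, the *backward policy* $\hat\pi_k$ plays $\pi_{J_t}$ at time $t$ and acts arbitrarily when the list runs out. Its value $V^{\hat\pi_k}$ includes the average over the marks.

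### 3.2 Main Theoretical Results

A schedule enters our bound through two sequences:

$$\Gamma_k=\prod_{j<k}(1-h\alpha_j),\qquad \bar\alpha_0=\alpha_0,\quad\bar\alpha_{k+1}=(1-h\alpha_k)\bar\alpha_k+h\alpha_k^2.$$

The first measures the remaining influence of $Q_0$. The second is a weighted average of past step sizes.

**Theorem 2 (Entrywise Tails of Synchronous QL)** *Under A1 and A2, for every nonincreasing schedule, every $k$, every pair $z$ and every $t>0$,*

$$\mathbb P\big(Q_k(z)-Q^*(z)\ge\beta(\Gamma_k+t)\big)\le A^{\gamma\beta}e^{-2t^2/\bar\alpha_k},$$

$$\mathbb P\big(Q^*(z)-Q_k(z)\ge\beta(\Gamma_k+t)\big)\le e^{-2t^2/\bar\alpha_k}.$$

For $\delta\in(0,1)$, put

$$\Lambda=\gamma\beta\log A+\log(2n/\delta).$$

**Corollary 3 (PAC Bound for Synchronous QL)** *Under A1 and A2, with schedule (2) and any $k\ge1$, with probability at least $1-\delta$,*

$$\|Q_k-Q^*\|\le2\sqrt{\beta^3\Lambda/k}.$$

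*Hence $\lceil4\beta^3\Lambda/\epsilon^2\rceil$ rounds suffice for every $\epsilon>0$.*

**Theorem 4 (Policy Bound)** *In the same setting, with probability at least $1-\delta$,*

$$\|V^*-V^{\hat\pi_k}\|\le6\sqrt{\beta^3\Lambda/k}.$$

**Theorem 5 (Asynchronous QL)** *Under A1, for any history-dependent choice of pairs and any fixed $T$, with probability at least $1-\delta$,*

$$\|Q_T-Q^*\|\le\beta e^{-\alpha C_T/\beta}+\beta\sqrt{\frac\alpha2\Big(\beta\log\big(n^{1/\beta}+\alpha T/\beta\big)+\log\frac2\delta\Big)}.$$

**Corollary 6 (Cover-Time Bounds)** *Let A1 and A3 hold, and let $\epsilon\le\beta$. Each of the following has error at most $\epsilon$ with probability at least $1-2\delta$.*

*(a) Asynchronous QL with a suitable constant step size, after $\tilde O(L\beta^4/\epsilon^2)$ steps. Here $\tilde O$ hides logarithmic factors.*

*(b) The update (1)–(2), applied once per cover to the first transition seen from each pair, after $O(L\beta^3\Lambda/\epsilon^2)$ steps.*

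The remaining results assume independent samples and $\beta\ge10$. The first is the known minimax bound, which we reprove briefly in the form we need.

**Proposition 7 (cf. Azar et al., 2013)** *Let $n\ge2$, $\epsilon\le\beta/10$ and $\delta\le1/4$. Suppose that an estimator based on $k$ rounds has error at most $\epsilon$ with probability at least $1-\delta$ on every one-action MDP with $n$ states. Then $k\ge c\beta^3\log(n/\delta)/\epsilon^2$.*

**Theorem 8 (Lower Bound for QL)** *For each $A\ge2$ there are an MDP with at most $2\beta A$ pairs and an initial table such that, for every nonincreasing schedule and every $k\ge2\beta^2\log A$,*

$$\mathbb E\|Q_k-Q^*\|\ge c\,\beta^2\sqrt{\log A/k}.$$

**Theorem 9 (Lower Bound for SQL)** *For each $\epsilon\le\beta/10$ there are an MDP with five pairs and $A=2$, and an initial table, such that SQL satisfies*

$$\mathbb P(\|Q_k-Q^*\|>\epsilon)\ge c\,k^{-2}\exp(-Ck\epsilon^2/\beta^4)\qquad\text{for all }k\ge1.\tag{4}$$

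*If $n$ is a multiple of five, then on $n/5$ copies of this MDP a failure probability of at most $\delta\le1/2$ requires*

$$k\ge c\,\frac{\beta^4}{\epsilon^2}\log\frac{c\,n\,\epsilon^4}{\delta\beta^8}.$$

**Corollary 10 (Sample Complexity of QL and SQL)** *Let $A\ge2$, $n\ge2\beta A$, $\epsilon\le c\beta$ and $\delta\le c$. The sample complexity of QL with schedule (2) is*

$$\Theta\big((\beta^4\log A+\beta^3\log(n/\delta))/\epsilon^2\big).$$

*This is minimax optimal when $n/\delta\ge A^\beta$. If $n/\delta\ge C(\beta^2/\epsilon)^8$, the sample complexity of SQL is $\Theta(\beta^4\log(n/\delta)/\epsilon^2)$.*

### 3.3 Relation to the Existing Results

#### 3.3.1 Earlier Bounds for Q-Learning

The bounds of Even-Dar and Mansour (2003) and Wainwright (2019a) have worst-case horizon exponent five. Li et al. (2024) reduced it to four, with $\beta^4$ multiplied by $\log(n/\delta)$ and further logarithms. They also showed, up to logarithms, that the exponent four is necessary for constant and rescaled linear steps. The cause is the overestimation produced by maximizing noisy values (Thrun and Schwartz, 1993).

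Corollary 3 separates $\beta^4$ from $\log(n/\delta)$ and covers every accuracy. Theorem 8 uses the same overestimation mechanism, identifies the factor $\log A$, and applies to every nonincreasing schedule. Theorem 4 avoids the factor $\beta^2$ in sample size that the usual passage from values to a greedy policy would cost.

For a fixed Markov behavior policy, Li et al. (2022) proved a cover-time bound with horizon exponent five. Li et al. (2024) obtained exponent four under a mixing assumption, and Peng (2026) gives bounds in terms of hitting times. Theorem 5 needs no Markov structure in the behavior, which may depend on the current table.

#### 3.3.2 QL vs. SQL

Theorem 2 of Azar et al. (2011) states that, with probability at least $1-\delta$, SQL satisfies

$$\|Q_k-Q^*\|\le\beta^2\Big(\frac\gamma k+\sqrt{\frac{2\log(2n/\delta)}k}\Big).\tag{5}$$

They deduce that $\lceil4\beta^4\log(2n/\delta)/\epsilon^2\rceil$ rounds suffice. Since $\gamma\beta=\beta-1$ and $A\le n$, Corollary 3 never asks for more. Theorem 9 shows that the gap is real. With two actions, in the range of Corollary 10, SQL needs more samples than QL by a factor of order $\min\{\beta,\log(n/\delta)\}$.

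Their asynchronous result needs a correction. Their Algorithm 2 averages all transitions from a pair during a cover, and this average is biased. Consider a one-action chain started at state 1. State 1 has reward 1 and moves to state 1 or 2 with equal probability. State 2 has reward 0 and returns to state 1.

Each cover contains $G$ visits to state 1, where $\mathbb P(G=g)=2^{-g}$. The empirical probability of moving to state 2 is $1/G$, whose mean is $\log2$. Their martingale argument then gives convergence to the values of a chain with transition probability $\log2$ in place of $1/2$. Keeping only first visits, as in Corollary 6(b), removes the bias.

#### 3.3.3 QL vs. Variance-Reduced and Model-Based Methods

Variance reduction reaches the minimax rate up to logarithmic factors (Sidford et al., 2018; Wainwright, 2019b; Jin et al., 2024). Chen et al. (2026) achieve this for every accuracy. The model-based estimate is minimax optimal including the logarithm (Zurek and Chen, 2026).

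These methods remain preferable when $\beta$ is large compared with $\log(n/\delta)$. When $n/\delta\ge A^\beta$, which is exponentially large in the horizon, no synchronous method beats QL by more than a constant in the worst case.

| Method | Samples per pair, times $\epsilon^2$ | Memory |
|---|---|---|
| QL (Li et al., 2024) | $\tilde O(\beta^4\log(n/\delta))$ | $O(n)$ |
| **QL (this paper)** | $\Theta(\beta^4\log A+\beta^3\log(n/\delta))$ | $O(n)$ |
| **SQL (lower bound in this paper)** | $\Theta(\beta^4\log(n/\delta))$ | $O(n)$ |
| Chen et al. (2026) | $\tilde O(\beta^3)$ | $O(n\log 2\beta)$ |
| Model-based | $\Theta(\beta^3\log(n/\delta))$ | empirical model |

Table 1: Worst-case sample and space complexity. The bold rows hold in the ranges given in Corollary 10.

## 4. Hard Instances

**Chain of Ties.** Let $d=\lceil\beta\rceil$ and $V=1/(1-\gamma^2)\ge\beta/2$. Each state $i\in\{0,\dots,d\}$ has $A$ identical actions with reward 1. Each action leads to $i+1$ with probability $\gamma$, and otherwise to an absorbing state with reward 0. State $d+1$ is absorbing with reward $1/(1+\gamma)$. Thus $Q^*(i,a)=V$ along the whole chain.

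There is also an isolated absorbing state $\top$ with reward 1. We take $Q_0=Q^*$, except that $Q_0(\top)=0$. The state $\top$ penalizes small step sizes, and the chain penalizes large ones.

**Loop or Gamble.** There are four states: $x$, $x'$, $\top$ and $\bot$. The last two are absorbing, with rewards 1 and 0. State $x'$ has reward $1/2$ and leads to $x$. With $g=3\epsilon/\beta$, state $x$ has two actions:

- *Gamble* has reward $1/2$ and leads to $\top$ or $\bot$ with equal probability.
- *Loop* has reward $1/2+g$ and leads to $x$ or $x'$ with equal probability.

The initial table is zero, except that $\top$ has its correct value $\beta$. The Bellman equation gives $Q^*(x,\text{gamble})=\beta/2$ and

$$Q^*(x,\text{loop})-Q^*(x,\text{gamble})=\frac{2\beta g}{2+\gamma}>2\epsilon.\tag{6}$$

## 5. Analysis

Lemma 11 records the properties of a transform derived from the Bernoulli law. Lemma 12 shows that QL preserves an exponential-moment bound expressed through this transform, which gives Theorem 2. Two variations give Theorems 4 and 5. The lower bounds are proved in Sections 5.1–5.3.

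For the upper bounds, put $q_k=Q_k/\beta$, $q^*=Q^*/\beta$ and $v^*=\mathcal Mq^*$. All take values in $[0,1]$, and

$$q_{k+1}(z)=(1-\alpha_k)q_k(z)+\alpha_kh\,r(z)+\alpha_k\gamma\,\mathcal Mq_k(y_k(z)).\tag{7}$$

The three weights in (7) sum to one. The *reflected* iterate $1-q_k$ also obeys (7), with reward $1-r$ and with $\mathcal M$ taken as a minimum. Its fixed point is $1-q^*$. It therefore suffices to bound upper deviations for both choices of $\mathcal M$. Put $\ell=\log A$ for the maximum and $\ell=0$ for the minimum.

Fix $\lambda>0$ and let $\mathcal E[X]=\lambda^{-1}\log\mathbb Ee^{\lambda X}$. This functional is monotone and commutes with adding constants. It is convex by Hölder's inequality. Bounding a maximum of exponentials by their sum gives

$$\mathcal E[\max_aX_a]\le\max_a\mathcal E[X_a]+\frac{\log A}\lambda,\qquad\mathcal E[\min_aX_a]\le\min_a\mathcal E[X_a].\tag{8}$$

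For $\rho>0$ and $u\in[0,1]$, define

$$\psi_\rho(u)=\rho^{-1}\log(1-u+ue^\rho),\qquad\psi_0(u)=u.$$

**Lemma 11 (Bernoulli Transform)** *The function $\psi_\rho$ is increasing and concave, with values in $[0,1]$. Moreover:*

*(i) $0\le\psi_\rho-\psi_{\rho'}\le(\rho-\rho')/8$ for $0\le\rho'\le\rho$.*

*(ii) If $v:\mathcal X\to[0,1]$ and $y\sim P(\cdot|z)$, then $\mathbb E\exp\big(\gamma\rho[\psi_\rho(v(y))-\psi_\rho(Pv(z))]\big)\le1$.*

*(iii) $hr+\gamma\psi_\rho(u)\le\psi_\rho(hr+\gamma u)$ for $r,u\in[0,1]$.*

**Proof** The first sentence is immediate. For (i), $\kappa(\rho)=\rho\psi_\rho(u)$ is the cumulant function of a Bernoulli variable, so $0\le\kappa''\le1/4$. Since $\psi_\rho(u)=\int_0^1\kappa'(s\rho)\,ds$, its derivative in $\rho$ is $\int_0^1s\kappa''(s\rho)\,ds\in[0,1/8]$.

For (ii), $e^{\rho\psi_\rho(u)}$ is affine in $u$. The expectation would therefore equal one with 1 in place of $\gamma$, and Jensen's inequality gives the claim. For (iii), use $r\le\psi_\rho(r)$ and then concavity. ∎

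**Lemma 12 (Propagation of Exponential Moments)** *For all $k$ and $z$,*

$$\mathcal E[q_k(z)]\le\psi_{\lambda\alpha_k}(q^*(z))+b_k,\qquad b_k=\Gamma_k+\frac{\gamma\beta\ell}\lambda+\frac\lambda8(\bar\alpha_k-\alpha_k).$$

**Proof** The definitions and the identity $h\beta=1$ give

$$b_{k+1}=(1-h\alpha_k)b_k+\frac{\alpha_k\gamma\ell}\lambda+\frac\lambda8(\alpha_k-\alpha_{k+1}).\tag{9}$$

The claim holds at $k=0$ because $\Gamma_0=1$. Assume it at $k$, and write $\alpha=\alpha_k$ and $\psi=\psi_{\lambda\alpha}$. Since $\psi$ is increasing, (8) gives, for each fixed state $y$,

$$\mathcal E[\mathcal Mq_k(y)]\le\psi(v^*(y))+b_k+\ell/\lambda.$$

By A2, conditioning on $y_k(z)=y$ leaves the law of $q_k$ unchanged. Under this conditioning, convexity applied to (7) bounds $\mathcal E[q_{k+1}(z)]$ by

$$(1-\alpha)\psi(q^*(z))+\alpha h\,r(z)+\alpha\gamma\,\psi(v^*(y))+(1-h\alpha)b_k+\alpha\gamma\ell/\lambda.$$

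Multiply by $\lambda$, exponentiate, and average over $y$. By Lemma 11(ii) with $\rho=\lambda\alpha$, the same bound holds unconditionally with $\psi(Pv^*(z))$ in place of $\psi(v^*(y))$. Lemma 11(iii) and the Bellman equation give

$$hr+\gamma\psi(Pv^*)\le\psi(q^*).\tag{10}$$

Consequently

$$\mathcal E[q_{k+1}(z)]\le\psi(q^*(z))+(1-h\alpha)b_k+\alpha\gamma\ell/\lambda.$$

By Lemma 11(i), replacing $\psi$ by $\psi_{\lambda\alpha_{k+1}}$ costs at most $\lambda(\alpha_k-\alpha_{k+1})/8$. Equation (9) completes the induction. ∎

**Proof of Theorem 2** Lemmas 11(i) and 12 give

$$\log\mathbb E\,e^{\lambda(q_k(z)-q^*(z)-\Gamma_k)}\le\gamma\beta\ell+\lambda^2\bar\alpha_k/8.$$

Apply Markov's inequality with $\lambda=4t/\bar\alpha_k$, once to the iterate and once to its reflection. ∎

**Proof of Corollary 3** Put $m=2\beta+k$, so that $1-h\alpha_k=(m-2)/m$. We claim that $\bar\alpha_k\le4\beta/(m-1)$. This holds at $k=0$, and the inductive step is

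$$\bar\alpha_{k+1}\le\frac{4\beta}m\Big(\frac{m-2}{m-1}+\frac1m\Big)\le\frac{4\beta}m.$$

In particular $\bar\alpha_k\le4\beta/k$. The product $\Gamma_k$ telescopes, and $\sqrt s/(1+s)^2\le1/3$ for $s\ge0$, so

$$\Gamma_k=\frac{(2\beta-2)(2\beta-1)}{(m-2)(m-1)}\le\Big(1+\frac k{2\beta}\Big)^{-2}\le\frac13\sqrt{\frac{2\beta}k}.$$

Take $t=\sqrt{2\beta\Lambda/k}$ in Theorem 2. Each of the $2n$ tail events has probability at most $\delta/(2n)$. Since $\Lambda\ge\log2$, we have $\Gamma_k+t\le2\sqrt{\beta\Lambda/k}$. ∎

**Proof of Theorem 4** We may assume $A\ge2$. Define $p_0=0$ and

$$u_j(x)=p_j(x,\pi_j(x)),\qquad p_{j+1}=(1-\alpha_j)p_j+\alpha_j(hr+\gamma Pu_j).$$

Both $p_j$ and $u_j$ are $\mathcal F_j$-measurable and take values in $[0,1]$. Unrolling gives $p_j=\sum_{l<j}w_{lj}(hr+\gamma Pu_l)$, where

$$w_{lj}=\alpha_l\prod_{l<i<j}(1-\alpha_i)\tag{11}$$

is the probability that $l$ is the largest marked index below $j$. Thus $\beta u_k$ is the return of $\hat\pi_k$, counted only while marks remain. It follows that $V^{\hat\pi_k}\ge\beta u_k$.

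Let $D_j=q_j-\psi_{\lambda\alpha_j}(p_j)$. We show by induction that, for all $z$,

$$\mathcal E[D_j(z)]\le b'_j:=b_j+\gamma\beta\bar\alpha_j.\tag{12}$$

The case $j=0$ is clear. Write $\alpha=\alpha_j$, $\psi=\psi_{\lambda\alpha}$, $y=y_j(z)$ and

$$\zeta=\alpha\gamma\big[\psi(u_j(y))-\psi(Pu_j(z))\big].$$

Then $\zeta\le\alpha$, and $\mathbb E[e^{\lambda\zeta}|\mathcal F_j]\le1$ by Lemma 11(ii). Concavity and Lemma 11(iii) give

$$\psi(p_{j+1})\ge(1-\alpha)\psi(p_j)+\alpha hr+\alpha\gamma\psi(Pu_j).$$

Also $\mathcal Mq_j(y)-\psi(u_j(y))=D_j(y,\pi_j(y))$. Subtracting from (7), we obtain

$$q_{j+1}(z)-\psi(p_{j+1}(z))\le(1-\alpha)\big(D_j(z)+\zeta\big)+\alpha\gamma\big(\max_aD_j(y,a)+\zeta\big)+\alpha h\,\zeta.$$

Conditioning on $\mathcal F_j$ shows that $\mathcal E[D_j(z)+\zeta]\le b'_j$ and $\mathcal E[\zeta]\le0$. Using $\zeta\le\alpha$, conditioning on $y$ and applying (8) shows that

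$$\mathcal E[\max_aD_j(y,a)+\zeta]\le b'_j+\ell/\lambda+\alpha.$$

By convexity and Lemma 11(i), we recover the recursion (9) with the extra term $\gamma\alpha_j^2$. This proves (12), because $\gamma\beta\bar\alpha_{j+1}=(1-h\alpha_j)\gamma\beta\bar\alpha_j+\gamma\alpha_j^2$.

Let $s=\sqrt{\beta\Lambda/k}$. Argue as in Theorem 2 and Corollary 3, using (12) for the upper tails. With probability at least $1-\delta$, at every pair,

$$q_k-p_k\le2s+4\gamma\beta^2/k\qquad\text{and}\qquad q^*-q_k\le2s.$$

Since $\Lambda\ge\gamma\beta\log2$, these imply $v^*-u_k\le4s+6s^2$. This is at most $6s$ when $s\le1/6$. For larger $s$ the theorem is trivial. ∎

**Proof of Theorem 5** Run a second copy $q'_t$ on the same transitions, starting from $q^*$. The distance $\|q_t-q'_t\|$ never increases. If it equals $\Delta$ at the start of a cover, every coordinate updated afterwards differs by at most $(1-h\alpha)\Delta$. Hence $\|q_T-q'_T\|\le e^{-h\alpha C_T}$.

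Let $\psi=\psi_{\lambda\alpha}$ and

$$Z_t(z)=e^{\lambda(q'_t(z)-\psi(q^*(z)))},\qquad\Phi_t=\sum_zZ_t(z).$$

Then $\Phi_0\le n$. For either choice of $\mathcal M$ and every state $y$, we have $e^{\lambda(\mathcal Mq'_t(y)-\psi(v^*(y)))}\le\Phi_t$. At $z=z_t$, equations (7) and (10) therefore give

$$Z_{t+1}(z)\le Z_t(z)^{1-\alpha}\,\Phi_t^{\alpha\gamma}\,e^{\lambda\alpha\gamma[\psi(v^*(y_t))-\psi(Pv^*(z))]}.$$

Condition on the past and on $z_t$. By Lemma 11(ii) and the weighted arithmetic-geometric mean inequality, the right side has mean at most $(1-\alpha)Z_t(z)+\alpha\Phi_t^\gamma$.

No other coordinate changes. By Jensen's inequality, $\phi_t=\mathbb E\Phi_t$ satisfies $\phi_{t+1}\le\phi_t+\alpha\phi_t^\gamma$, and so

$$\phi_{t+1}^h\le\phi_t^h(1+\alpha\phi_t^{-h})^h\le\phi_t^h+h\alpha.$$

Thus $\phi_T\le(n^h+h\alpha T)^\beta$. By Markov's inequality and Lemma 11(i), with probability at least $1-\delta/2$,

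$$\max_z\,(q'_T-q^*)(z)\le\frac{\lambda\alpha}8+\frac{\beta\log(n^h+h\alpha T)+\log(2/\delta)}\lambda.$$

Optimize over $\lambda$ and repeat the argument for the reflection. ∎

**Proof of Corollary 6** Let $T=m\lceil2L\rceil$. By A3 and Markov's inequality, each of the $m$ consecutive windows is a cover with conditional probability at least $1/2$. Hoeffding's inequality gives $C_T\ge m/4$ with probability at least $1-e^{-m/8}$.

For (a), take $\alpha=2\beta\log(m)/m$ in Theorem 5. The error is then $\tilde O(\beta^2/\sqrt m)$. A sufficiently large $m=\tilde O(\beta^4/\epsilon^2)$ also ensures $\alpha\le1$ and $e^{-m/8}\le\delta$.

For (b), end each round as soon as it has visited every pair. The first visit to $z$ in a round is a finite stopping time, so the retained transitions satisfy A2. Apply Corollary 3 with $k=\lceil4\beta^3\Lambda/\epsilon^2\rceil$ and take $m=4k$. ∎

### 5.1 Proof of Theorem 9: The Lower Bound for SQL

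We use Loop or Gamble. By (6), it suffices to bound from below the probability that $Q_k(x,\text{gamble})\ge Q_k(x,\text{loop})$.

Subtract $1/2$ from all rewards and $\beta/2$ from all values. The update (3) commutes with this shift. Put $S_j=jQ_j$, $W_0=\mathcal MQ_0$, and $W_j=\mathcal MS_j-\mathcal MS_{j-1}$ for $j\ge1$. Then (3) becomes

$$S_{j+1}(z)=S_j(z)+r(z)+\gamma W_j(y_j(z)).$$

It follows that $W_j(\top)=\beta/2$, $W_j(\bot)=-\beta/2$ and $W_{j+1}(x')=\gamma W_j(x)$.

Let $\sigma_j=1$ if the gamble reaches $\top$ in round $j$, and $\sigma_j=-1$ otherwise. Let $\tau_j=1$ if the loop reaches $x$, and $\tau_j=0$ otherwise. These are independent fair coins. Write $X_j=S_j(x,\text{gamble})$, $Y_j=S_j(x,\text{loop})$ and $b=\gamma\beta/2$. Then

$$X_{j+1}-X_j=b\sigma_j,\qquad Y_{j+1}-Y_j=g+\gamma\tau_jW_j(x)+\gamma(1-\tau_j)W_j(x').$$

Set $\sigma_{-1}=\sigma_{-2}=-1$ and

$$\xi_j=\sigma_j-\gamma\tau_j\sigma_{j-1}-\gamma^2(1-\tau_j)\sigma_{j-2},\qquad\mu=\frac gb=\frac{6\epsilon}{\gamma\beta^2}\le\frac19.$$

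**Reduction to a random walk.** Suppose that $X_i\ge Y_i$ for all $i\le j$. Then $W_i(x)=b\sigma_{i-1}$ for $1\le i\le j$. Since $W_0(x)=W_0(x')=-\beta/2$, we have $W_i(x)\le b\sigma_{i-1}$ and $W_i(x')\le\gamma b\sigma_{i-2}$ for $0\le i\le j$. Hence

$$X_{j+1}-Y_{j+1}\ge b\sum_{i=0}^j(\xi_i-\mu).$$

By induction, $X_k\ge Y_k$ whenever the first $k$ partial sums of $\xi_i-\mu$ are nonnegative.

**The first six rounds.** For $0\le j\le5$, require $(\sigma_j,\tau_j)=(1,1)$ at even $j$ and $(-1,0)$ at odd $j$. This has probability $2^{-12}$. The $\xi_j$ then alternate between $1+\gamma$ and $\gamma^2-1$. The first six partial sums are nonnegative, and the sixth equals $3(\gamma+\gamma^2)-6\mu>4$.

**The remaining rounds.** Arrange the indices $6,\dots,8k+5$ in a cycle. Define $\tilde\xi_j$ like $\xi_j$, but with $j-1$ and $j-2$ taken around the cycle. These variables are independent of the first six rounds. They agree with $\xi_j$ except at $j=6,7$, where they differ by at most 2 each. The margin of 4 absorbs this difference, so it suffices that all partial sums of $\tilde\xi_j-\mu$ be nonnegative.

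A cyclic sequence with nonnegative total has a rotation whose partial sums are all nonnegative: start just after a smallest partial sum. This is the cycle argument of Dvoretzky and Motzkin (1947). The law of $(\tilde\xi_j)$ is invariant under rotation, so the required event has probability at least

$$\frac1{8k}\,\mathbb P\Big(\sum_j\tilde\xi_j\ge8\mu k\Big).$$

Collecting terms gives

$$\sum_j\tilde\xi_j=\sum_j\sigma_j\big(1-\gamma\tau_{j+1}-\gamma^2(1-\tau_{j+2})\big).$$

The coefficient of $\sigma_j$ is 1 when $(\tau_{j+1},\tau_{j+2})=(0,1)$. The number of such indices has mean $2k$ and is at most $4k$, so it is at least $k$ with probability at least $1/3$. Condition on such a $\tau$ and select $k$ of these indices. The sum over the other indices is independent of theirs and symmetric. Therefore

$$\mathbb P\Big(\sum_j\tilde\xi_j\ge8\mu k\Big)\ge\frac16\,\mathbb P\big(\mathrm{Bin}(k,1/2)=i\big),\qquad i=\lceil k/2+4\mu k\rceil\le k.$$

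Write $\mathrm{kl}$ for the Bernoulli relative entropy. The standard entropy bound on binomial coefficients and the inequality $\mathrm{kl}(p,1/2)\le4(p-1/2)^2$ give

$$\mathbb P\big(\mathrm{Bin}(k,1/2)=i\big)\ge\frac{e^{-k\,\mathrm{kl}(i/k,1/2)}}{k+1}\ge\frac{e^{-128\mu^2k-8}}{k+1}.$$

Multiplying these estimates proves (4).

**Independent copies.** Let $p$ be the right side of (4). On $n/5$ copies, SQL fails with probability at least $1-e^{-np/5}$. If this is at most $\delta\le1/2$, then $np\le10\delta$. Substitute $k=t\beta^4/\epsilon^2$ and use $t^2\le e^t$ to get

$$e^{(C+1)t}\ge\frac{c\,n\,\epsilon^4}{10\,\delta\beta^8}.$$

This is the second claim. ∎

### 5.2 Proof of Theorem 8: The Lower Bound for QL

We use the following reverse Chernoff bound (Klein and Young, 2015). Let $\hat p$ be the mean of $m$ independent Bernoulli($p$) variables. If $0<p,t\le1/2$ and $t^2pm\ge3$, then

$$\mathbb P\big(\hat p\le(1-t)p\big)\ge e^{-9t^2pm}.\tag{13}$$

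Consider the Chain of Ties. If $\sum_{j<k}\alpha_j<8d$, the error at $\top$ is $\beta\Gamma_k\ge\beta e^{-16hd}\ge\beta e^{-18}$. This suffices because $k\ge2\beta^2\log A$. Assume from now on that $\sum_{j<k}\alpha_j\ge8d$.

**Accumulation of bias.** By symmetry, the quantities

$$e_j(i)=\mathbb EQ_j(i,a)-V,\qquad f_j(i)=\mathbb E\mathcal MQ_j(i)-\mathbb EQ_j(i,a)\ge0$$

do not depend on $a$. Both vanish at $i=d+1$. With the weights (11), taking expectations in (1) gives

$$e_j(i)=\gamma^2\sum_{l<j}w_{lj}\big(e_l(i+1)+f_l(i+1)\big).$$

Thus $\mathbb E\mathcal MQ_j(i)\ge V$ for all $i$ and $j$. In terms of the marked indices of Section 3.1,

$$e_k(0)=\sum_{i=1}^d\gamma^{2i}\,\mathbb E\big[f_{J_i}(i)\,\mathbf 1\{J_i\text{ exists}\}\big].\tag{14}$$

Call $j<k$ *good* if $\alpha_j\ge d/(8k)$ and $\prod_{l<j}(1-\alpha_l)\le1/2$. The step sizes at the other indices sum to at most $d/8+\log2+1$. This bounds the expected number of marks that are not good.

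The total number $N$ of marks has mean at least $8d$ and variance at most its mean. Chebyshev's inequality gives $\mathbb E\min\{N,d\}\ge d-1$. Since $d\ge10$, the expected number of good indices among $J_1,\dots,J_d$ is at least $d/2$.

**Bias at a good index.** Fix a good $j$ and a state $1\le i\le d$. Let $B_l(a)$ indicate that action $a$ at state $i$ reaches $i+1$ in round $l$. For finitely supported $u\ge0$, define

$$H(u)=\mathbb E\max_a\sum_lu_l\big(B_l(a)-\gamma\big).$$

This function is convex, positively homogeneous and invariant under permutations. It is nondecreasing in each $u_l$, because Jensen's inequality places its minimum in that coordinate at zero.

The iterates at state $i+1$ are independent of the $B_l(a)$. Hence

$$f_j(i)=\gamma\,\mathbb EH\big((w_{lj}\mathcal MQ_l(i+1))_{l<j}\big)\ge\gamma V\,H\big((w_{lj})_{l<j}\big).$$

Keep only the indices $l<j$ with $\prod_{l<l'<j}(1-\alpha_{l'})>1/2$. Their weights sum to a number in $[1/2,1]$, and each is at least $\alpha_j/2\ge d/(16k)$. There are therefore at most $m=\lceil16k/d\rceil$ of them. Averaging over permutations of $m$ coordinates gives

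$$f_j(i)\ge\frac{\gamma V}2\,\mathbb E\max_a(h-\hat h_a),$$

where the $\hat h_a$ are independent means of $m$ Bernoulli($h$) variables.

Put $s=\max\{3,(\log A)/9\}$ and $t=\sqrt{s/(hm)}$. Since $hm\ge29\log A$, we have $t\le1/2$. By (13), each event $\{h-\hat h_a\ge th\}$ has probability at least $\min\{e^{-27},1/A\}$. One of these events with $a\ge2$ thus occurs with probability at least $e^{-27}$. Applying Jensen's inequality to $\hat h_1$, and using $m\le17k/\beta$, we get

$$\mathbb E\max_a(h-\hat h_a)\ge\mathbb E\Big(\max_{a\ge2}(h-\hat h_a)\Big)^+\ge e^{-27}th\ge e^{-27}\sqrt{\frac{\log A}{153k}}.$$

So $f_j(i)\ge c\beta\sqrt{\log A/k}$ at every good index. Substituting in (14), with $\gamma^{2d}\ge e^{-5}$, proves the theorem. ∎

### 5.3 Proofs of Proposition 7 and Corollary 10

**Proof of Proposition 7** Take $n-1$ states with reward 1. Each either stays put or leaves for a common absorbing state with reward 0. In model 0, every leaving probability is $h$. In model $i$, that of state $i$ is reduced to $h(1-\theta)$, where $\theta=8\epsilon/(\gamma\beta)<1$.

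A state with leaving probability $s$ has value $1/(h+\gamma s)$. The value functions of any two models thus differ by more than $\gamma\theta\beta/4=2\epsilon$. The events $E_i$ that the estimate is $\epsilon$-accurate for model $i$ are therefore disjoint.

Some $i\ge1$ has $\mathbb P_0(E_i)\le\delta/(n-1)$, while $\mathbb P_i(E_i)\ge3/4$. By data processing,

$$\frac{kh\theta^2}\gamma\ge k\,\mathrm{kl}\big(h(1-\theta),h\big)\ge\frac34\log\frac{n-1}\delta-\log2\ge\frac18\log\frac n\delta.$$

Substituting $\theta$ gives the claim. ∎

**Proof of Corollary 10** The upper bounds are Corollary 3 and (5). The SQL lower bound is Theorem 9 with $\lfloor n/5\rfloor$ copies. Proposition 7 gives the term $\beta^3\log(n/\delta)/\epsilon^2$ for QL, as well as the optimality statement.

For the other term, integrate the tail bound of Corollary 3 on the Chain of Ties. This gives $\mathbb E\|Q_k-Q^*\|^2\le C\beta^4\log A/k$. By Theorem 8 and the Paley–Zygmund inequality, for every $k\ge2\beta^2\log A$ the error exceeds $c\beta^2\sqrt{\log A/k}$ with probability bounded below by a universal constant. For sufficiently small $\delta$ and $\epsilon/\beta$, the sample complexity is therefore at least $c\beta^4\log A/\epsilon^2$. ∎

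## 6. Conclusions and Future Work

The worst-case sample complexity of Q-learning is, up to constants, the minimax complexity plus $\beta^4\log A/\epsilon^2$. The second term is the cost of repeated maximization, and no nonincreasing step-size schedule removes the bias behind it. It stops dominating once $n/\delta\ge A^\beta$. SQL pays $\beta^4$ on the $\log(n/\delta)$ term as well, so on large problems its worst case is the slower one.

Three questions remain open. Theorem 5 has a logarithm of $\alpha T$ where the synchronous bound has $\log A$, and we do not know whether history-dependent sampling forces this. The policy of Theorem 4 is nonstationary, and we have not determined the sample complexity of the last greedy policy. Finally, Lemma 12 uses only convex averaging and never counts states, which makes averaging-based function approximation a natural next setting.

## References

M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen. Speedy Q-learning. *NIPS*, 2011. Theorem and algorithm numbers refer to the extended manuscript, *Speedy Q-Learning: A Computationally Efficient Reinforcement Learning Algorithm with a Near-Optimal Rate of Convergence*.

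M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.

Zaiwei Chen, S. T. Maguluri, and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. *Annals of Applied Probability*, 2025.

Zijun Chen, C. Lu, and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 1947.

E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 2003.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.

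C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. *IEEE Transactions on Information Theory*, 2022.

G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.

Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012.

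A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.

M. J. Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019a.

M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019b.

C. J. C. H. Watkins. *Learning from Delayed Rewards*. PhD thesis, University of Cambridge, 1989.

M. Zurek and Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
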